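# GLOBAL CONVERGENCE OF CONJUGATE GRADIENT HALF-QUADRATIC OPTIMIZATION FOR NONCOERCIVE KURDYKA–ŁOJASIEWICZ OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-quadratic optimization minimizes a sum of robust penalties by solving a sequence of weighted least squares problems. Robini, Yang, and Zhu proved that its inexact version converges for Kurdyka–Łojasiewicz (KL) objectives, provided that it starts in a bounded basin and that a rank condition keeps the inner systems positive definite. We remove both provisos when the inner solver is the warm-started conjugate gradient method with a fixed preconditioner, stopped after any positive number of iterations. For every KL objective with admissible potentials, the iterates then converge to a stationary point from every starting point. This covers reweighted least squares regression with Tukey's biweight at a fixed scale, for arbitrary data. The trajectory has finite length under the rank condition and can have infinite length without it. Under the rank condition, we also prove finite-length convergence from every starting point for variable preconditioners with bounded condition numbers, if the potentials are strictly increasing and definable in a common o-minimal structure. Examples show that general inexact solvers, and Jacobi preconditioning, can diverge.

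## 1. Introduction

**1.1. Motivations and background.** Regularized reconstruction and robust regression lead to objectives $\Theta:\mathbb R^n\to\mathbb R$ of the form

$$\Theta(x):=\sum_{k=1}^K\theta_k(\|r_k(x)\|),\qquad r_k(x):=A_kx-a_k\in\mathbb R^{n_k}.\tag{1.1}$$

Throughout the paper, the potentials $\theta_k$ are *admissible* in the sense of [1]:

- (C1) $\theta_k$ is nondecreasing and nonconstant on $[0,\infty)$;
- (C2) $\theta_k$ is continuous at zero and $C^1$ on $(0,\infty)$;
- (C3) $\theta_k^\dagger(t):=\theta_k'(t)/t$ is nonincreasing and bounded on $(0,\infty)$.

We extend $\theta_k^\dagger$ to zero by continuity. From a point $x$, the fully half-quadratic (FHQ) algorithm, also known as iteratively reweighted least squares, moves to a minimizer of

$$Q_x(y):=\tfrac12\sum_k\varepsilon_k(x)\|r_k(y)\|^2,\qquad \varepsilon_k(x):=\theta_k^\dagger(\|r_k(x)\|).$$

The inexact algorithm with accuracy $\mu\in(0,1)$ moves to any point of

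$$\Phi_\mu(x):=\{y: Q_x(y)-\min Q_x\le\mu\,(Q_x(x)-\min Q_x)\}.$$

In practice, this point is computed by a few conjugate gradient (CG) iterations started at $x$.

Extending [2], Robini, Yang, and Zhu [1, Theorem 5.5] proved that an inexact sequence has finite length and converges to a stationary point if $\Theta$ is a Kurdyka–Łojasiewicz (KL) function and two further hypotheses hold. First, the starting point must lie in a *generalized cup*, that is, a set $\mathcal B\cap\{\Theta<\min_{\partial\mathcal B}\Theta\}$ with $\mathcal B$ bounded. Second, the following rank condition must hold:

- (C4) the matrices $A_k$ whose potentials are strictly increasing have no common nonzero null vector.

Both hypotheses are automatic for coercive objectives, and both are restrictive for bounded potentials. The first leaves some starting points without any guarantee in [1, Example 1], and it is addressed by a continuation heuristic in the inpainting experiment of [1]. The second excludes regression with Tukey's biweight, where every potential is eventually constant.

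Hypotheses of these two kinds are common in the KL literature. The theorems for descent, majorization-minimization, and reweighted methods in [3–6] assume coercivity or bounded iterates, or leave escape to infinity as an alternative. They also need a decrease of the objective proportional to the squared Euclidean length of the step, which is lost when the weights degenerate. The closest result without these hypotheses that we know is due to Yamasaki and Tanaka [7]. It concerns exact mean shift iterations, where every $A_k$ is the identity, and it includes the biweight. In that setting the iterates are averages of the data, and the inner matrix is a multiple of the identity bounded away from zero. For regression, the same authors prove convergence of the objective values, and finite termination for the Epanechnikov kernel [8].

Two classical boundedness results are also relevant. Weighted least squares solutions are bounded independently of the weights [9–11], which settles boundedness for *exact* iterations under (C4). Successive projections onto finitely many affine subspaces remain bounded [12, 13], and this has recently been extended to Hilbert spaces and to averaged strings of relaxed projections [14, 15]. Neither result covers truncated CG, whose steps are not exact solutions and whose step lengths obey no fixed relaxation bound.

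**1.2. Contributions and organization.** Section 3 shows that any number of CG iterations amounts to a single gradient step, with the gradient evaluated at a nearby point. Section 4 uses this to construct, for a fixed preconditioner, one Lyapunov function that works for all weights and all truncation rules (Theorem 4.2). The iterates are therefore bounded, and we show that their increments vanish even if (C4) fails.

Our main result is Theorem 5.2: *if $\Theta$ is a KL function, the CG-based algorithm with a fixed preconditioner converges to a stationary point from every starting point, without (C4).* The length is finite under (C4), and more generally when the limit satisfies a regularity condition. Example 1 shows that it can be infinite otherwise, so the usual finite-length argument cannot by itself prove the theorem.

Section 6 assumes (C4) and treats more general inner solvers. Theorem 6.3(a) allows arbitrary $\mu$-accurate steps from a bounded set, and contains [1, Theorem 5.5] as a special case. Theorem 6.3(b) allows variable preconditioners with bounded condition numbers, for strictly increasing definable potentials. Examples 2 and 3 show that the cup hypothesis cannot be removed for arbitrary $\mu$-accurate steps or for arbitrary preconditioners. Section 7 concludes. All statements refer to exact arithmetic.

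## 2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_M:=(v^TMv)^{1/2}$ for $M$ positive semidefinite. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\mathscr B(x,\delta)$ is an open ball. A *preconditioner* is a symmetric positive definite matrix $P$, and $\kappa(P)$ is its condition number.

Stacking the $A_k$ and the $a_k$ gives $A$ and $a$, with rows $b_i^T$ and entries $[a]_i$. We exclude the trivial case $A=0$. We set

$$E(x):=\operatorname{diag}(\varepsilon_1(x)I_{n_1},\dots,\varepsilon_K(x)I_{n_K}),\qquad M(x):=A^TE(x)A.$$

By (C3), $\Lambda:=\sup_x\|M(x)\|$ is finite. The objective is $C^1$ and bounded below, and $\nabla\Theta(x)=\nabla Q_x(x)$.

The *rejection point* of $\theta_k$ is

$$\tau_k:=\inf\{t:\theta_k^\dagger(t)=0\}\in(0,\infty].$$

Thus $\varepsilon_k(x)>0$ if and only if $\|r_k(x)\|<\tau_k$. The potential $\theta_k$ is strictly increasing up to $\tau_k$ and constant afterwards.

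A *desingularizing function* is a positive, strictly increasing, concave $C^1$ function $\varphi$ on an interval $(0,\alpha)$. We call $\Theta$ a *KL function* if every stationary point $x^*$ has such a function with

$$\varphi'(\Theta(x)-\Theta(x^*))\,\|\nabla\Theta(x)\|\ge1$$

for all $x$ near $x^*$ satisfying $0<\Theta(x)-\Theta(x^*)<\alpha$. "Definable" means definable in one fixed o-minimal structure on the real field [16]. Definable potentials yield KL objectives [17], as do piecewise analytic ones [1, Theorem 6.8]. All the potentials listed in [1, Appendix A] are definable in $\mathbb R_{\mathrm{an,exp}}$.

For a sequence $(x_p)$ we put

$$d_p:=x_{p+1}-x_p,\qquad \ell_p:=\|d_p\|_{M(x_p)}.$$

The sequence has *finite length* if $\sum_p\|d_p\|<\infty$.

## 3. The CG-based half-quadratic algorithm

We define the algorithm, then establish the properties of a CG step that the later proofs use.

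Let $W$ be a nonnegative diagonal matrix, let $Q(y):=\frac12\|Ay-a\|_W^2$, and let $M:=A^TWA$. The CG iterates for $Q$ with preconditioner $P$, started at $y_0=x$, are given by $s_0=-P^{-1}g_0$ and

$$y_{j+1}=y_j+\alpha_js_j,\qquad s_{j+1}=-P^{-1}g_{j+1}+\frac{\gamma_{j+1}}{\gamma_j}s_j,$$

where $g_j:=\nabla Q(y_j)$, $\gamma_j:=\|g_j\|_{P^{-1}}^2$, and $\alpha_j:=\gamma_j/\|s_j\|_M^2$. Once $g_j=0$, all later iterates equal $y_j$. We write $\mathrm{CG}_P(W,x):=\{y_j:j\ge1\}$.

The substitution $y\mapsto P^{1/2}y$ replaces $A$ by $AP^{-1/2}$ and $P$ by the identity. It preserves the form (1.1) and the KL property. When $P=I$, all gradients lie in the range of $M$, on which $M$ is positive definite. The iteration is therefore well defined even if $M$ is singular. It terminates at the minimizer of $Q$ closest to $x$ in the $P$-norm.

**Definition 3.1** (CG-FHQ sequence). A *CG-FHQ sequence* with preconditioners $(P_p)$ is a sequence such that $x_{p+1}\in\mathrm{CG}_{P_p}(E(x_p),x_p)$ for all $p$.

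The number of inner iterations may depend on $p$ in any way. Exact iterations are included, with the closest minimizer selected when there are several.

The next lemma collects consequences of the classical CG identities. Item (iii) and the use of convex combinations of the iterates go back to Hestenes and Stiefel [18], and the monotonicity of $\|y_j-x\|_P$ is used by Steihaug [19].

**Lemma 3.2** (Structure of a CG step). *Let $y\in\mathrm{CG}_P(W,x)$ and $d:=y-x$. There exist $c>0$ and $z\in\mathbb R^n$ such that*

- (i) *$Pd=-c\nabla Q(z)$ and $\|z-x\|_P\le\|d\|_P$;*
- (ii) *$\|y-z\|_M\le\|d\|_M$ and $c\|y-z\|_M^2\le\|d\|_P^2$;*
- (iii) *$\langle Pd,y-y^*\rangle\le0$ for every minimizer $y^*$ of $Q$;*
- (iv) *$Q(x)-Q(y)=\frac12\|d\|_M^2$ and $\|\nabla Q(x)\|^2\le\kappa(P)\|M\|\,\|d\|_M^2$.*

*Proof.* Suppose first that $P=I$. If $g_0=0$, take $c=1$ and $z=x$. Otherwise write $y=y_j$ with $g_0,\dots,g_{j-1}$ nonzero. Recall that the $g_i$ are mutually orthogonal and that $y_l$ minimizes $Q$ on $x+\operatorname{span}(g_0,\dots,g_{l-1})$. The recurrence gives $s_l=-\gamma_l\sum_{i\le l}g_i/\gamma_i$. Hence, for $l\le j$,

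$$y_l-x=-\sum_{i<l}c_{il}\,g_i,\qquad c_{il}:=\gamma_i^{-1}\sum_{m=i}^{l-1}\alpha_m\gamma_m>0.$$

The coefficients increase with $l$, so orthogonality yields $\|y_l-x\|\le\|d\|$ and $\langle y_l-x,d\rangle\ge0$.

Set $c:=\sum_{i<j}c_{ij}$ and $z:=c^{-1}\sum_{i<j}c_{ij}y_i$. Since $\nabla Q$ is affine, $d=-c\nabla Q(z)$. By convexity,

$$\|z-x\|\le\|d\|,\qquad\langle z-x,d\rangle\ge0,\qquad Q(z)\le Q(x).$$

This proves (i).

The gradient $\nabla Q(y)$ is orthogonal to $y-x$ and to $y-z$. Therefore

$$Q(x)-Q(y)=\tfrac12\|d\|_M^2,\qquad Q(z)-Q(y)=\tfrac12\|y-z\|_M^2,$$

and

$$c\|y-z\|_M^2=c\langle\nabla Q(y)-\nabla Q(z),y-z\rangle=\langle d,y-z\rangle\le\|d\|^2.$$

This proves (ii) and the equality in (iv). The same orthogonality gives (iii):

$$\langle d,y-y^*\rangle=-c\langle M(z-y^*),y-y^*\rangle=-c\langle z-y^*,\nabla Q(y)\rangle=-c\|y-y^*\|_M^2.$$

Finally,

$$\|d\|_M^2\ge2(Q(x)-Q(y_1))=\|g_0\|^4/\|g_0\|_M^2\ge\|g_0\|^2/\|M\|.$$

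The general case follows by substitution. The last inequality becomes $\|g_0\|_{P^{-1}}^2\le\|P^{-1/2}MP^{-1/2}\|\,\|d\|_M^2$, which implies the bound in (iv). □

Each function $t\mapsto\theta_k(\sqrt t)$ is concave by (C3). This gives the usual majorization, which does not need (C4):

$$\Theta(y)-\Theta(x)\le Q_x(y)-Q_x(x).\tag{3.1}$$

**Lemma 3.3** (Descent). *Let $\mu\in(0,1)$ and $\sup_p\kappa(P_p)<\infty$. Suppose that $x_{p+1}\in\mathrm{CG}_{P_p}(E(x_p),x_p)\cup\Phi_\mu(x_p)$ for all $p$. Then there is $\sigma>0$ such that*

$$\Theta(x_p)-\Theta(x_{p+1})\ge\sigma\max\{\ell_p,\|\nabla\Theta(x_p)\|\}^2\quad\text{for all }p.\tag{3.2}$$

*In particular, $\Theta(x_p)$ converges, $\ell_p\to0$, and $\nabla\Theta(x_p)\to0$.*

*Proof.* For a CG step, combine (3.1) with Lemma 3.2(iv). For a step in $\Phi_\mu(x_p)$, let $y^*$ minimize $Q_{x_p}$ and put $e:=\|x_p-y^*\|_{M(x_p)}$. Then $Q_{x_p}$ decreases by at least $\frac12(1-\mu)e^2$, while $\ell_p\le2e$ and $\|\nabla\Theta(x_p)\|\le\sqrt\Lambda\,e$. □

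## 4. Stability from arbitrary starting points

This section uses neither (C4) nor the KL property. We recall the classical bound on weighted least squares solutions [9–11], construct the Lyapunov function, and then describe the cluster set.

**Lemma 4.1** (Weight-independent bound). *For every matrix $B$ there is a constant $\chi(B)$ with the following property. For every nonnegative diagonal $W$ and every vector $b$, the function $\|B\cdot-\,b\|_W^2$ has a minimizer of norm at most $\chi(B)\|b\|$.*

*Proof.* We follow [11]. Discard the rows of zero weight. If no nonzero row remains, zero is a minimizer. Otherwise, let the columns of $Z$ be an orthonormal basis of the span of the remaining rows. By Cramer's rule and the Cauchy–Binet formula, the minimizer in this span is a convex combination of the points

$$Z(B_JZ)^{-1}b_J=B_J^+b_J,$$

with coefficients proportional to $\det(W_J)\det(B_JZ)^2$. Here $J$ ranges over the maximal independent sets of remaining rows, and $B_J^+$ is the pseudoinverse. Take for $\chi(B)$ the maximum of $\|B_J^+\|$ over all independent sets of rows. □

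**Theorem 4.2** (A Lyapunov function for all weights). *Given $A$, $a$, and $P$, there exist $R\ge0$ and a convex function $L$ such that*

$$\|x\|_P^2\le L(x)\le\|x\|_P^2+R^2\qquad\text{and}\qquad L(y)\le L(x)$$

*for every $x$, every nonnegative diagonal $W$, and every $y\in\mathrm{CG}_P(W,x)$.*

*Proof.* We may assume $P=I$. Let $\mathscr V$ be the finite family of subspaces $\bigcap_{i\in I}b_i^\perp$, where $I$ is any set of rows; the empty set gives $\mathbb R^n$. Let $\beta$ be the smallest nonzero value of $\|\Pi_Vb_i\|$ over all $V\in\mathscr V$ and all $i$, and put $\rho:=\chi(A)\|a\|$. Define nonnegative numbers by $R_0:=0$ and

$$D_m:=\|A\|(3R_m+4\rho)+\|a\|,\qquad R_{m+1}^2:=R_m^2+\beta^{-2}D_m^2.$$

The function

$$L(x):=\max_{V\in\mathscr V}\big(\|\Pi_Vx\|^2+R_{\operatorname{codim}V}^2\big)$$

is convex and satisfies the stated bounds with $R:=R_n$.

Let $y\in\mathrm{CG}_I(W,x)$, with $d,c,z$ as in Lemma 3.2. Let $V$ attain the maximum at $y$, and put $m:=\operatorname{codim}V$ and $v:=\Pi_Vy$. Comparing $V$ with $\mathbb R^n$ gives

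$$\|y-v\|\le R_m.\tag{4.1}$$

If $\Pi_Vb_i\ne0$, then $V':=V\cap b_i^\perp$ belongs to $\mathscr V$ and has codimension $m+1$. Comparing $V$ with $V'$ gives

$$\frac{\langle b_i,v\rangle^2}{\|\Pi_Vb_i\|^2}=\|\Pi_Vy\|^2-\|\Pi_{V'}y\|^2\ge\beta^{-2}D_m^2.$$

Consequently, for every row,

$$\langle b_i,v\rangle=0\quad\text{or}\quad|\langle b_i,v\rangle|\ge D_m.\tag{4.2}$$

*Long steps.* Suppose $\|d\|\ge R_m+2\rho$. Lemmas 3.2(iii) and 4.1 give $\langle d,y\rangle\le\rho\|d\|$. Hence

$$L(x)\ge\|y-d\|^2\ge\|y\|^2+\|d\|(\|d\|-2\rho)\ge\|v\|^2+R_m^2=L(y).$$

*Short steps.* Suppose $\|d\|<R_m+2\rho$. By Lemma 3.2(i) and (4.1),

$$\|z-v\|\le2\|d\|+R_m\le3R_m+4\rho.$$

So $\langle b_i,z\rangle-[a]_i$ differs from $\langle b_i,v\rangle$ by at most $D_m$. By (4.2), the product of these two numbers is nonnegative. Thus

$$\langle v,d\rangle=-c\sum_iW_{ii}\,\langle b_i,v\rangle\big(\langle b_i,z\rangle-[a]_i\big)\le0.$$

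It follows that $\|\Pi_Vx\|=\|v-\Pi_Vd\|\ge\|v\|$, and again $L(x)\ge L(y)$. □

*Remark 1.* Given finitely many affine subspaces, stack their equations into $A$ and $a$. The projection onto any one of them is a completed CG step with weights in $\{0,1\}$. Theorem 4.2 therefore contains the boundedness theorem of Aharoni, Duchet, and Wajnryb [12].

Under (C4), boundedness and $\ell_p\to0$ immediately give $d_p\to0$. Without (C4), we must exclude jumps along directions that affect only residuals with vanishing weights.

**Theorem 4.3** (Bounded iterates and vanishing increments). *Let $(x_p)$ be a CG-FHQ sequence with a fixed preconditioner $P$ and any starting point. Then*

- (i) *$\|x_p\|_P^2\le\|x_0\|_P^2+R^2$ for all $p$, where $R$ depends only on $A$, $a$, and $P$;*
- (ii) *$d_p\to0$;*
- (iii) *the cluster set is a nonempty compact connected set of stationary points on which $\Theta$ is constant.*

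*Proof.* Item (i) follows from Theorem 4.2. Item (iii) follows from (i), (ii), and Lemma 3.3, because a bounded sequence with vanishing increments has a connected cluster set.

To prove (ii), assume $P=I$, and let $c_p,z_p$ be given by Lemma 3.2 at step $p$. Suppose that (ii) fails. Then, along a subsequence,

$$x_p\to\bar x,\qquad x_{p+1}\to\bar y,\qquad z_p\to\bar z,\qquad \bar d:=\bar y-\bar x\ne0.$$

Let $\mathcal K$ be the set of $k$ for which $A_k\bar x$, $A_k\bar y$, and $A_k\bar z$ are not all equal.

By Lemmas 3.2(ii) and 3.3, $\|\bar d\|_{M(\bar x)}=\|\bar y-\bar z\|_{M(\bar x)}=0$. Hence $\varepsilon_k(\bar x)=0$ for $k\in\mathcal K$, so the terms of $\Theta$ indexed by $\mathcal K$ take their maximal values at $\bar x$. The other terms agree at $\bar x$ and $\bar y$, and $\Theta(\bar x)=\Theta(\bar y)$. The terms indexed by $\mathcal K$ are therefore maximal at $\bar y$ as well, which means that

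$$\|r_k(\bar y)\|\ge\tau_k\qquad(k\in\mathcal K).\tag{4.3}$$

Put $\omega_p:=1+c_p\sum_{k\in\mathcal K}\varepsilon_k(x_p)$. Along a further subsequence,

$$1/\omega_p\to\lambda_0,\qquad c_p\varepsilon_k(x_p)/\omega_p\to\lambda_k\quad(k\in\mathcal K),$$

and these nonnegative limits sum to one. Let $q:=\frac12\sum_{k\in\mathcal K}\lambda_k\|r_k\|^2$, with Hessian $H$. If $k\in\mathcal K$ and $\lambda_k>0$, then $\varepsilon_k(x_p)>0$ far along the subsequence, so $\|r_k(\bar x)\|\le\tau_k$. With (4.3), this gives $q(\bar x)\le q(\bar y)$.

Take the inner product of $d_p=-c_p\nabla Q_{x_p}(z_p)$ with $\bar d$. The terms outside $\mathcal K$ vanish. Dividing by $\omega_p$ and passing to the limit gives the first relation below, and Lemma 3.2(ii) similarly gives the second:

$$-\langle\nabla q(\bar z),\bar d\rangle=\lambda_0\|\bar d\|^2,\qquad\|\bar y-\bar z\|_H^2\le\lambda_0\|\bar d\|^2.$$

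Expanding $q$ about $\bar z$, we obtain

$$\begin{aligned}0\ge q(\bar x)-q(\bar y)&=-\langle\nabla q(\bar z),\bar d\rangle+\tfrac12\|\bar x-\bar z\|_H^2-\tfrac12\|\bar y-\bar z\|_H^2\\&\ge\tfrac12\lambda_0\|\bar d\|^2+\tfrac12\|\bar x-\bar z\|_H^2.\end{aligned}$$

Thus $\lambda_0=0$ and $\|\bar x-\bar z\|_H=\|\bar y-\bar z\|_H=0$. Some $k\in\mathcal K$ then has $\lambda_k>0$, and for this index $A_k\bar x=A_k\bar z=A_k\bar y$. This contradicts the definition of $\mathcal K$. □

## 5. Convergence under the Kurdyka–Łojasiewicz property

The standard KL argument [1, 3] controls the increments only in the seminorms $\|\cdot\|_{M(x_p)}$. Lemma 5.1 records what this gives. Theorem 5.2 handles the remaining directions by a geometric argument.

**Lemma 5.1** (Alternative for the residuals). *Let $(x_p)$ satisfy (3.2), and put $t_p:=\Theta(x_p)-\lim_q\Theta(x_q)$. Suppose that some desingularizing function $\varphi$ satisfies*

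$$\varphi'(t_p)\|\nabla\Theta(x_p)\|\ge1\quad\text{for all large }p\text{ with }t_p>0.\tag{5.1}$$

*Then $\sum_p\ell_p<\infty$, and for each $k$,*

$$\sum_p\|A_kd_p\|<\infty\qquad\text{or}\qquad\liminf_p\|r_k(x_p)\|\ge\tau_k.$$

*Condition (5.1) holds if $\Theta$ is a KL function and $(x_p)$ is bounded.*

*Proof.* Set $\varphi(0):=0$. For large $p$ with $t_p>0$, concavity, (3.2), and (5.1) give

$$\varphi(t_p)-\varphi(t_{p+1})\ge\varphi'(t_p)\,\sigma\ell_p\|\nabla\Theta(x_p)\|\ge\sigma\ell_p.$$

If $t_p=0$, then $\ell_q=0$ for all $q\ge p$. In both cases,

$$\sigma\sum_{q\ge p}\ell_q\le\varphi(t_p)\quad\text{for large }p.\tag{5.2}$$

Suppose $\liminf_p\|r_k(x_p)\|<\rho_1<\rho_2<\tau_k$, and put $\eta:=\theta_k^\dagger(\rho_2)^{1/2}>0$. Choose $q$ such that $\|r_k(x_q)\|\le\rho_1$ and $\sum_{p\ge q}\ell_p\le\eta(\rho_2-\rho_1)$. Whenever $\|r_k(x_p)\|\le\rho_2$, we have $\|A_kd_p\|\le\ell_p/\eta$. By induction, both inequalities hold for all $p\ge q$. This proves the alternative.

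If $(x_p)$ is bounded, it approaches its cluster set, which by (3.2) is a compact set of stationary points on which $\Theta$ is constant. Near such a set, a KL function satisfies the KL inequality with a single desingularizing function [1, Lemma 5.2]. This gives (5.1). □

Call a point $x$ *regular* if every $A_k$ with $\|r_k(x)\|=\tau_k$ vanishes on

$$\mathcal N(x):=\bigcap_{k:\ \|r_k(x)\|<\tau_k}\operatorname{null}(A_k).$$

A point at which no residual norm equals its rejection point is regular. Under (C4) every point is regular, since $\mathcal N(x)=\{0\}$.

**Theorem 5.2** (Convergence from every starting point). *Let $\Theta$ be a KL function of the form (1.1) whose potentials satisfy (C1)–(C3). Let $(x_p)$ be a CG-FHQ sequence with a fixed preconditioner and any starting point.*

- (i) *The sequence converges to a stationary point $x^*$ of $\Theta$.*
- (ii) *If $x^*$ is regular, in particular if (C4) holds, the sequence has finite length.*
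- (iii) *Suppose that $x^*$ is regular and that the KL inequality holds at $x^*$ with $\varphi(t)\propto t^{1/s}$, where $s\ge2$. Then $\|x_p-x^*\|=O(\zeta^p)$ for some $\zeta\in(0,1)$ if $s=2$, and $\|x_p-x^*\|=O(p^{-1/(s-2)})$ if $s>2$.*

*Proof.* We may assume $P=I$. Let $\mathcal C$ be the cluster set, and let $c_p,z_p$ be given by Lemma 3.2. Theorem 4.3 and Lemma 5.1 apply.

(i) We select a cluster point and construct a function that traps the sequence near it.

*Choice of the cluster point.* Put $J(x):=\{k:\|r_k(x)\|\le\tau_k\}$. Choose $x^*\in\mathcal C$ such that $J:=J(x^*)$ has the smallest possible cardinality. By continuity, there is $\delta_0>0$ such that $J(x)\subseteq J$ on $\mathscr B(x^*,\delta_0)$. By minimality, $J(x)=J$ on $\mathcal U:=\mathcal C\cap\mathscr B(x^*,\delta_0)$. Define

$$V:=\operatorname{span}(\mathcal U-x^*),\qquad J':=\{k\in J:A_kV\ne\{0\}\},\qquad \nu_k:=\Pi_VA_k^Tr_k(x^*).$$

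Let $k\in J'$. Then $r_k$ is not constant on $\mathcal C$, so $r_k(x_p)$ does not converge. By Lemma 5.1, $\|r_k\|\ge\tau_k$ on $\mathcal C$, and hence $\|r_k\|=\tau_k$ on $\mathcal U$. Expanding $\|r_k(x)\|^2=\|r_k(x^*)\|^2$ gives

$$2\langle\nu_k,x-x^*\rangle=-\|A_k(x-x^*)\|^2\qquad(x\in\mathcal U,\ k\in J').\tag{5.3}$$

No convex combination $\sum_{k\in J'}\lambda_k\nu_k$ is zero. Otherwise (5.3) would give $A_k(x-x^*)=0$ for all $x\in\mathcal U$ whenever $\lambda_k>0$, contrary to the definition of $J'$. Let $\xi$ be the point of least norm in the convex hull of $\{\nu_k:k\in J'\}$, with $\xi:=0$ if $J'$ is empty. Then $\xi\in V$ and

$$\langle\xi,\nu_k\rangle\ge\|\xi\|^2>0\qquad(k\in J').\tag{5.4}$$

*A local Lyapunov function.* Set

$$\phi(x):=2\langle\xi,x-x^*\rangle+(1+\|A\|^2)\,\|\Pi_V(x-x^*)\|^2.$$

Its gradient takes values in $V$. Moreover $\phi(x^*)=0$, and (5.3) gives

$$\phi(x)\ge\|x-x^*\|^2\qquad(x\in\mathcal U).\tag{5.5}$$

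Since $\phi$ is quadratic, writing $m_p:=\frac12(x_p+x_{p+1})$ we have

$$\phi(x_{p+1})-\phi(x_p)=\langle\nabla\phi(m_p),d_p\rangle=-c_p\sum_k\varepsilon_k(x_p)\,\langle A_k\nabla\phi(m_p),r_k(z_p)\rangle.$$

Suppose that $x_p,x_{p+1}\in\mathscr B(x^*,2\delta)$ with $2\delta<\delta_0$. Then $m_p,z_p\in\mathscr B(x^*,6\delta)$. The terms with $k\notin J$ vanish because $\varepsilon_k(x_p)=0$. Those with $k\in J\setminus J'$ vanish because $A_kV=\{0\}$. For $k\in J'$, the inner product is a continuous function of $(m_p,z_p)$, and its value at $(x^*,x^*)$ is $2\langle\xi,\nu_k\rangle$, which is positive by (5.4). Hence, for every sufficiently small $\delta$,

$$x_p,x_{p+1}\in\mathscr B(x^*,2\delta)\ \Longrightarrow\ \phi(x_{p+1})\le\phi(x_p).\tag{5.6}$$

*Trapping.* Suppose that $(x_p)$ does not converge to $x^*$. Choose $\delta$ as in (5.6), small enough that infinitely many iterates lie outside $\mathscr B(x^*,\delta)$. Take $p_l\to\infty$ with $x_{p_l}\in\mathscr B(x^*,\delta)$ and $x_{p_l}\to x^*$. Let $q_l$ be the first index after $p_l$ with $\|x_{q_l}-x^*\|\ge\delta$.

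Since $d_p\to0$, we have $\|x_{q_l}-x^*\|\to\delta$. For large $l$, (5.6) gives $\phi(x_{q_l})\le\phi(x_{p_l})$, and the right-hand side tends to zero. A cluster point $\bar x$ of $(x_{q_l})$ therefore lies in $\mathcal U$ and satisfies $\|\bar x-x^*\|=\delta$ and $\phi(\bar x)\le0$. This contradicts (5.5). So $x_p\to x^*$, and $x^*$ is stationary by Lemma 3.3.

(ii) For large $p$, only indices in $J(x^*)$ have positive weight at $x_p$. By regularity, the corresponding matrices vanish on $\mathcal N(x^*)$, so $d_p\perp\mathcal N(x^*)$ by Lemma 3.2(i). The weights of the indices defining $\mathcal N(x^*)$ have positive limits. Hence $\|d_p\|\le C\ell_p$ for some constant $C$ and all large $p$, and Lemma 5.1 gives finite length.

(iii) We use the standard rate argument [20]. By (5.2) and the proof of (ii), $\|x_p-x^*\|=O(t_p^{1/s})$. We may assume $t_p>0$ for all $p$. The KL inequality and (3.2) give $t_p-t_{p+1}\ge\eta\,t_p^{2-2/s}$ for some $\eta>0$ and all large $p$. If $s=2$, then $t_p$ decays geometrically. If $s>2$, put $e:=1-2/s$. By convexity,

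$$t_{p+1}^{-e}-t_p^{-e}\ge e\,t_p^{-e-1}(t_p-t_{p+1})\ge e\eta,$$

so $t_p=O(p^{-s/(s-2)})$. □

*Remark 2.* Item (i) applies to any combination of the Huber, Lorentzian, Geman–McClure, Welsch, Tukey, and Andrews potentials, with arbitrary $A_k$ and $a_k$. In particular, consider reweighted least squares for Tukey's biweight regression at a fixed scale, with singular systems resolved by taking the solution nearest the current iterate. It converges for every design matrix, response vector, and starting point.

The next example shows that the regularity assumption in (ii) cannot be omitted.

**Example 1** (Convergence with infinite length). Write $x=(u,v)\in\mathbb R^2$. Let $\theta_0$ be the potential from [1, Example 4] with $\theta_0^\dagger(t)=2-t$ for $t\le1$ and $\theta_0^\dagger(t)=1/t$ for $t\ge1$. Put

$$f(u):=\theta_0(|u-1|)+\theta_0(|u+1|).$$

Then $f(u)-f(0)=|u|^3/3$ on $[-1,1]$, and $|f'(u)|\ge\min\{u^2,1\}$ everywhere. For $u\in[0,1]$, the two weights sum to $m(u):=1+u+(1+u)^{-1}$. Consider

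$$\Theta:=f(u)+\theta_1(\|r_1\|)+\theta_2(\|r_2\|),\qquad r_1:=(1-u,\,v),\quad r_2:=(1-u,\,v-u/2).$$

We first prescribe the weights of $r_1,r_2$ along an orbit, and then construct potentials that produce them.

Start from $(u_0,v_0)=(\frac12,\frac16)$ and put $\omega_p:=2^{-p}u_p^2/50$. Let $(w_{1,p},w_{2,p})$ be $(\frac23\omega_p,\frac13\omega_p)$ for even $p$ and $(\frac13\omega_p,\frac23\omega_p)$ for odd $p$. Exact minimization gives

$$u_p-u_{p+1}=\frac{u_p^2-\omega_p(1-\frac{19}{18}u_p)}{m(u_p)+\frac{19}{18}\omega_p}\in\Big[\frac{u_p^2}3,\frac{u_p^2}2\Big],\qquad v_p=\begin{cases}u_p/3,&p\text{ even},\\u_p/6,&p\text{ odd}.\end{cases}$$

Thus $u_p$ decreases to zero. Since $u_{p+1}\ge u_p(1-u_p/2)$, this forces $\sum_pu_p=\infty$. As $v_p-v_{p+1}\ge u_p/6$ for even $p$, the orbit has infinite length.

For $k=1,2$, the numbers $\rho_{k,p}:=\|r_k(x_p)\|\le1-u_p/2$ tend to one. They increase strictly, because

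$$\rho_{k,p+1}^2-\rho_{k,p}^2\ge(u_p-u_{p+1})-u_p^2/4>0.$$

The weights $w_{k,p}$ decrease to zero. Let $\theta_k^\dagger$ interpolate the points $(\rho_{k,p},w_{k,p})$ linearly, be constant on $[0,\rho_{k,0}]$, and vanish on $[1,\infty)$. This defines admissible potentials for which the orbit is an exact FHQ sequence, and hence a CG-FHQ sequence with $P=I$.

It remains to check the KL property. For $t\le\rho_{k,p+1}$ we have $1-t\ge3u_p/8$, from which $\theta_k^\dagger(t)\le(1-t)^2/7$ on $[0,1]$. Since $\|r_k\|\ge|1-u|$, the last two terms of $\Theta$ contribute at most $\frac12\min\{u^2,1\}$ in absolute value to $\partial_u\Theta$. Hence $\|\nabla\Theta\|\ge\frac12\min\{u^2,1\}$.

All stationary points therefore lie on the line $u=0$. There the last two terms are maximal and $\Theta$ has a constant value $h$, so $\Theta-h\le|u|^3/3$ for $|u|\le1$. Thus $\Theta$ is a KL function, with $\varphi(t)\propto t^{1/3}$.

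## 6. Variable preconditioners and other inner solvers

The function $L$ of Theorem 4.2 depends on $P$, so variable preconditioners need another argument. We prepare it with two lemmas, state the result in Theorem 6.3, and finish with two divergent examples.

The first lemma adapts Kurdyka's argument along curves of nearly minimal gradient norm [17]. The form (1.1) allows us to dispense with boundedness on the upper side of a level.

**Lemma 6.1** (KL inequality on unbounded sets). *Suppose the potentials are definable. For every $h\in\mathbb R$ there is a desingularizing function $\varphi$ on some interval $(0,\alpha)$ such that*

$$\varphi'(\Theta(x)-h)\|\nabla\Theta(x)\|\ge1\quad\text{for all }x\in\mathbb R^n\text{ with }0<\Theta(x)-h<\alpha.$$

*Proof.* We use definable choice and the monotonicity theorem: a definable real function on $(0,\alpha)$ is $C^1$ and monotone near zero [16]. We shrink $\alpha$ as needed.

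The level sets $\{\Theta=h+t\}$ are either empty for all small $t>0$, in which case there is nothing to prove, or nonempty for all small $t>0$. In the second case, put

$$m(t):=\inf\{\|\nabla\Theta(x)\|:\Theta(x)=h+t\}.$$

Choose a definable $C^1$ curve $\gamma$ with $\Theta(\gamma(t))=h+t$ and $\|\nabla\Theta(\gamma(t))\|<m(t)+t$.

The scalar residuals $\varrho_i:=\langle b_i,\gamma\rangle-[a]_i$ are monotone. Let $I$ index those that stay bounded as $t\to0^+$. For $i\notin I$, $|\varrho_i|\to\infty$, the sign of $\varrho_i$ is constant, and $\varrho_i\varrho_i'\le0$. Write $\nabla\Theta(\gamma)=\sum_if_ib_i$, where $f_i:=E(\gamma)_{ii}\varrho_i$.

Put $V:=\bigcap_{i\in I}b_i^\perp$ and $u:=\Pi_{V^\perp}\gamma$. The curve $u$ is an affine function of the bounded monotone functions $\varrho_i$, $i\in I$. So $u$ is bounded and $\|u'\|$ is integrable near zero.

Fix a small $t_0$ and let $v:=\gamma(t_0)-u(t_0)\in V$. If $t_0$ is small enough, then $\operatorname{sign}(\varrho_i)\langle b_i,v\rangle\ge1$ for all $i\notin I$. Hence

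$$\sum_{i\notin I}|f_i|\le\langle\nabla\Theta(\gamma),v\rangle\le\|v\|\,\|\nabla\Theta(\gamma)\|.$$

It follows that $\|\sum_{i\in I}f_ib_i\|\le C\|\nabla\Theta(\gamma)\|$ with $C$ independent of $t$. Differentiating $\Theta(\gamma(t))=h+t$, we get

$$1=\sum_if_i\varrho_i'\le\sum_{i\in I}f_i\varrho_i'=\Big\langle\sum_{i\in I}f_ib_i,\,u'\Big\rangle\le C\,(m(t)+t)\,\|u'\|.$$

So $1/(m(t)+t)$ is integrable near zero.

By o-minimality, either $m(t)<t$ for all small $t$ or $m(t)\ge t$ for all small $t$. Integrability excludes the first case. Thus $1/m$ is integrable near zero, where it is also continuous and monotone. If it is bounded, a linear $\varphi$ works. Otherwise it is nonincreasing, and we take $\varphi(t):=\int_0^t1/m$. □

The second lemma says that a CG step close to a subspace is close to a descent step within that subspace, uniformly in the weights.

**Lemma 6.2** (Descent along a subspace). *Let $V$ be a subspace and let $\bar\kappa\ge1$. There is a constant $C$, depending only on $A$, $V$, and $\bar\kappa$, with the following property. If $\kappa(P)\le\bar\kappa$ and $y\in\mathrm{CG}_P(W,x)$, then some $v\in V$ satisfies*

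$$Q(x+v)\le Q(x)\qquad\text{and}\qquad\|y-x-v\|\le C\operatorname{dist}(y-x,V).$$

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, let $d,c,z$ be as in Lemma 3.2, and let the columns of $Z$ be an orthonormal basis of $V$. Apply Lemma 4.1 to the matrix $AZ$ and the vector $A\Pi_{V^\perp}d$, obtaining a minimizer $f$. Then $v:=\Pi_Vd+Zf$ minimizes $\|d-\cdot\|_M$ on $V$, and

$$\|d-v\|\le(1+\chi(AZ)\|A\|)\operatorname{dist}(d,V).$$

If $\|d\|_P<2\|d-v\|_P$, then $\|d\|\le2\sqrt{\bar\kappa}\,\|d-v\|$, and the zero vector has the required properties.

Suppose instead that $\|d-v\|_P\le\frac12\|d\|_P$. Optimality of $v$ gives $\langle Md,v\rangle=\|v\|_M^2$. Since $\nabla Q(x)=\nabla Q(z)+M(y-z)-Md$,

$$\begin{aligned}Q(x+v)-Q(x)&=\langle\nabla Q(z),v\rangle+\langle M(y-z),v\rangle-\tfrac12\|v\|_M^2\\&\le\langle\nabla Q(z),v\rangle+\tfrac12\|y-z\|_M^2.\end{aligned}$$

By Lemma 3.2(i)–(ii), $c$ times the last expression is at most

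$$-\langle Pd,v\rangle+\tfrac12\|d\|_P^2=\langle Pd,d-v\rangle-\tfrac12\|d\|_P^2\le0.\qquad\square$$

**Theorem 6.3** (Finite length with more general inner solvers). *Assume (C1)–(C4). Let $\mathcal B$ be a bounded set, possibly empty, let $\mu\in(0,1)$, and let $\sup_p\kappa(P_p)<\infty$. Let $(x_p)$ have any starting point, and suppose that for each $p$,*

$$x_{p+1}\in\mathrm{CG}_{P_p}(E(x_p),x_p),\qquad\text{or}\qquad x_p\in\mathcal B\ \text{ and }\ x_{p+1}\in\Phi_\mu(x_p).$$

*Then $(x_p)$ has finite length and converges to a stationary point in each of the following cases:*

- (a) *$\Theta$ is a KL function and $P_p$ does not depend on $p$;*
- (b) *all the potentials are strictly increasing and definable.*

*Proof.* Lemma 3.3 applies, so it suffices to prove finite length. By (C4) and continuity, $M(x)$ is uniformly positive definite on bounded sets.

(a) By (3.2), the increments taken from points of $\mathcal B$ are uniformly bounded, so these steps land in a bounded set. The other steps do not increase the function $L$ of Theorem 4.2. Hence $(x_p)$ is bounded. Lemma 5.1 gives $\sum_p\ell_p<\infty$, and therefore $\sum_p\|d_p\|<\infty$.

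(b) By Lemma 6.1, condition (5.1) holds. Let $\mathcal K$ be the set of $k$ with $\|r_k(x_p)\|\to\infty$, and put $V:=\bigcap_{k\notin\mathcal K}\operatorname{null}(A_k)$. Since every $\tau_k$ is infinite, Lemma 5.1 gives $\sum_p\|A_kd_p\|<\infty$ for $k\notin\mathcal K$. Hence

$$\sum_p\operatorname{dist}(d_p,V)<\infty.\tag{6.1}$$

If $\mathcal K$ is empty, then $V=\{0\}$ and we are done.

Suppose that $\mathcal K$ is nonempty. Then $\|x_p\|\to\infty$, so all late steps are CG steps. Since $\Theta(x_p)$ is bounded, the potentials indexed by $\mathcal K$ are bounded. For $k\in\mathcal K$ put $T_k:=\sup\theta_k-\theta_k$, and set

$$G(x):=\sum_{k\in\mathcal K}T_k(\|r_k(x)\|)>0.$$

Then $G(x_p)\to0$. We reparametrize $G$ to obtain a Lipschitz function that tends to infinity along the sequence.

The inverse $\psi_k:=T_k^{-1}$ is decreasing and tends to infinity at zero. Its derivative is $-1/F_k$, where $F_k:=\theta_k'\circ\psi_k$. The function $\theta_k'$ is positive, integrable, and definable, so it is eventually nonincreasing. By o-minimality, we can choose a small $g_0>0$ and an index $l\in\mathcal K$ such that, for all $k\in\mathcal K$, $\theta_k'$ is nonincreasing on $[\psi_k(g_0),\infty)$ and $F_k\le F_l$ on $(0,g_0]$. Define

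$$\Psi:=\psi_l(\min\{G,g_0\}).$$

If $G(x)<g_0$, then $\|r_k(x)\|\ge\psi_k(G(x))$, and so $\theta_k'(\|r_k(x)\|)\le F_l(G(x))$ for all $k\in\mathcal K$. This gives $\|\nabla\Psi(x)\|\le\sum_k\|A_k\|$. Since $\Psi$ is continuous and is constant on $\{G\ge g_0\}$, it is Lipschitz on $\mathbb R^n$. Also $\Psi(x_p)\to\infty$.

For large $p$, let $v_p\in V$ be given by Lemma 6.2. By (3.1), $\Theta(x_p+v_p)\le\Theta(x_p)$. The terms outside $\mathcal K$ are unchanged, so $G(x_p+v_p)\ge G(x_p)$ and $\Psi(x_p+v_p)\le\Psi(x_p)$. Therefore

$$\Psi(x_{p+1})\le\Psi(x_p)+C'\operatorname{dist}(d_p,V)$$

for a constant $C'$. By (6.1), $\Psi(x_p)$ is bounded above, a contradiction. □

*Remark 3.* The closure of a generalized cup is bounded and invariant under $\Phi_\mu$ [1, Lemma 4.5]. Taking it for $\mathcal B$ in case (a) recovers [1, Theorem 5.5].

The last two examples satisfy (C1)–(C4) and have strictly increasing semialgebraic potentials. They use the Geman–McClure potential $\vartheta(t):=t^2/(1+t^2)$, for which $\vartheta^\dagger(t)=2(1+t^2)^{-2}$.

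**Example 2** (No accuracy level prevents divergence). Let $\Theta(u,v):=\frac12u^2+\vartheta(|v|)$, so that $\min Q_x=0$ for every $x$. Given $\mu\in(0,1)$, put $\eta:=\sqrt{\mu/2}$ and $x_p=(u_p,v_p):=(\eta^p,\,2\eta^{-p-2})$. Then

$$2Q_{x_p}(x_{p+1})\le u_{p+1}^2+2v_{p+1}^2v_p^{-4}=\tfrac32\eta^{2p+2}\le\mu u_p^2\le2\mu\,Q_{x_p}(x_p).$$

Thus $x_{p+1}\in\Phi_\mu(x_p)$ for all $p$, and yet $\|x_p\|\to\infty$. The boundedness of $\mathcal B$ cannot be omitted from Theorem 6.3.

**Example 3** (Divergence under Jacobi preconditioning). Let $(u,v)\in\mathbb R\times\mathbb R^4$, let $e:=(1,1,1,1)^T$, and choose $B$ with $B^TB=I+2ee^T$. Let $\theta_H$ be the Huber potential, with $\theta_H^\dagger(t)=\min\{1,1/t\}$. Set

$$\Theta(u,v):=\tfrac12u^2+3\theta_H(|u-2|)+3\theta_H(|u+2|)+\vartheta(\|Bv\|).$$

Perform one CG iteration per step, with the Jacobi preconditioner $P_p:=\operatorname{diag}M(x_p)$.

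Consider a point $(u,te)$ with $0<u\le1$ and $|ut|\ge3$. Put $m:=1+12/(4-u^2)\in[4,5]$ and $w:=2(1+36t^2)^{-2}$. At this point,

$$\nabla\Theta=(u,\,9wte),\qquad M=\operatorname{diag}(m,\,wB^TB),\qquad P=\operatorname{diag}(m,\,3wI).$$

The next iterate is $(u',t'e)$, where

$$u'=(1-\alpha/m)u,\qquad t'=(1-3\alpha)t,\qquad\alpha=\frac{u^2/m+108wt^2}{u^2/m+324wt^2}.$$

Since $108wt^2\le1/(6t^2)\le u^2/(9m)$, we have $\alpha\in[\frac56,1]$. Hence $\frac34u\le u'\le u$ and $|t'|\ge\frac32|t|$, so the new point satisfies the same conditions. The sequence started at $(1,3e)$ therefore diverges geometrically. The bound on the condition numbers cannot be omitted from Theorem 6.3(b).

*Remark 4.* Jacobi preconditioning is the default choice in [1]. The shifted version $P_p:=\operatorname{diag}M(x_p)+\delta I$, with any fixed $\delta>0$, satisfies $\kappa(P_p)\le1+\Lambda/\delta$. It therefore converges from every starting point under (C4) and the assumptions of case (b).

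## 7. Conclusion

For KL objectives with admissible potentials, CG-based half-quadratic optimization with a fixed preconditioner converges to a stationary point. No condition is needed on the starting point, the matrices, or the positive number of inner iterations. The rank condition (C4) guarantees finite length, which can fail without it. Under (C4), the preconditioner may also vary with bounded condition number, provided that the potentials are strictly increasing and definable.

We leave two questions open. The first is whether the infinite length seen in Example 1 can occur with definable potentials. The second is whether Theorem 6.3(b) extends to potentials with finite rejection points.

## References

[1] M. C. Robini, F. Yang, and Y. Zhu, *Inexact half-quadratic optimization for linear inverse problems*, SIAM J. Imaging Sci. **11** (2018). Statement numbers refer to the preprint of September 4, 2017.

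[2] M. C. Robini and Y. Zhu, *Generic half-quadratic optimization for image reconstruction*, SIAM J. Imaging Sci. **8** (2015), 1752–1797.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. **137** (2013), 91–129.

[4] E. Chouzenoux, A. Jezierska, J.-C. Pesquet, and H. Talbot, *A majorize-minimize subspace approach for $\ell_2$-$\ell_0$ image regularization*, SIAM J. Imaging Sci. **6** (2013), 563–591.

[5] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock, *On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision*, SIAM J. Imaging Sci. **8** (2015), 331–372.

[6] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res. **41** (2016), 442–465.

[7] R. Yamasaki and T. Tanaka, *Convergence analysis of mean shift*, arXiv:2305.08463.

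[8] R. Yamasaki and T. Tanaka, *Kernel selection for modal linear regression: optimal kernel and IRLS algorithm*, arXiv:2001.11168.

[9] I. I. Dikin, *On the speed of an iterative process*, Upravlyaemye Sistemy **12** (1974), 54–60.

[10] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. **112** (1989), 189–193.

[11] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl. **139** (1990), 165–170.

[12] R. Aharoni, P. Duchet, and B. Wajnryb, *Successive projections on hyperplanes*, J. Math. Anal. Appl. **103** (1984), 134–138.

[13] R. Meshulam, *On products of contractions*, Discrete Math. **154** (1996), 307–310.

[14] H. H. Bauschke and T. T. Tung, *Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces*, arXiv:2602.00544.

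[15] D. Reem and Y. Censor, *On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging*, arXiv:2607.25797.

[16] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

[17] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769–783.

[18] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand. **49** (1952), 409–436.

[19] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal. **20** (1983), 626–637.

[20] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program. **116** (2009), 5–16.
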